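# Worst-case limits of the correlatively sparse Lagrange multiplier expression relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu and Tang strengthened the correlatively sparse sum-of-squares (CS-SOS) relaxation with the Karush–Kuhn–Tucker (KKT) conditions, using correlatively sparse Lagrange multiplier expressions (CS-LMEs). We show that this strengthening can be of no use at all. Every feasible problem to which their method applies has a small explicit extension with the same optimal value. If the blocks are archimedean, the CS-LME bound of the extension at order $d$ is at most the CS-SOS bound of the original problem at order $O(d)$. For a linear objective with a ball constraint in each block, the two bounds coincide at every order $d\ge10$. It follows that, under the hypotheses of their convergence theorem, the CS-LME error can be $\Theta(d^{-\theta})$ for any rational $\theta>0$ other than an even integer. We also give a box-constrained problem with error $\Omega(d^{-3})$, on which the dense multiplier relaxation is exact at a finite order. Without the archimedean condition, convergence can fail for a compact feasible set, and also for a finite real KKT variety.

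## 1. Introduction

Let $x=(x_1,\dots,x_n)$, let $\mathcal I_1,\dots,\mathcal I_s$ be subsets covering $[n]:=\{1,\dots,n\}$, and write $x^{(i)}:=(x_j)_{j\in\mathcal I_i}$. The object of this paper is the problem
$$
P:\qquad \min_{x\in\mathbb R^n}\ f(x):=\sum_{i=1}^s f_i(x^{(i)})\quad\text{s.t.}\quad g^{(i)}(x^{(i)})\ge0,\quad h^{(i)}(x^{(i)})=0,\quad i\in[s],
$$
with polynomials $f_i$ and polynomial tuples $g^{(i)},h^{(i)}$. Its optimal value is $f_{\min}$. We always assume the *running intersection property* (RIP): the intersection of each block with the union of the earlier blocks lies in one earlier block.

The CS-SOS relaxation [10, 20] is the sparse version of the Moment-SOS relaxation [9]. At order $d$ it gives a lower bound $\rho_d(P)\le f_{\min}$. In the dense setting, Nie [14] added the KKT conditions through *Lagrange multiplier expressions* (LMEs). For nonsingular archimedean constraints, this makes the relaxation exact at a finite order for every objective.

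Qu and Tang [17] introduced CS-LMEs in order to add the KKT conditions while keeping the sparsity. Their bounds $\vartheta_d(P)$ satisfy
$$\vartheta_d(P)\ge\rho_d(P),\tag{1.1}$$
and converge to $f_{\min}$ if every block is archimedean and some minimizer is a KKT point. In their experiments $\vartheta_d$ is far better than $\rho_d$. In [17, Section 6] they ask three questions about convergence. Does the hierarchy converge finitely, at least for generic data? Does a finite real variety force finite convergence of CS-SOS relaxations? Can the archimedean condition be dropped?

Sparse hierarchies without KKT conditions are better understood. They can fail to be tight when the dense one is tight [15, 16]. Nie, Qu, Tang and Zhang [16] characterized tightness, and proved it under the RIP when the variety of *each block* is finite. Upper bounds on the error are given in [8], and a convergent modification for unbounded sets in [5]. For lower bounds on dense hierarchies, see [4, 19]. In view of (1.1), a bad instance for $\rho_d$ need not be bad for $\vartheta_d$, and we know of no published lower bound on the CS-LME error.

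We prove the following.

- **Inequality (1.1) is sharp.** For any feasible $P$ that admits CS-LMEs, we construct two extensions by attaching a block of at most five variables to each block. If the blocks of $P$ are archimedean, the CS-LME bounds of the extensions are at most $\rho_{O(d)}(P)$. For linear $f_i$ and a ball constraint in each block, they equal $\rho_d(P)$ for all $d\ge10$ (Theorem 3.3).
- **No uniform convergence exponent exists.** For every rational $\theta>0$ that is not an even integer, a problem in 13 variables satisfies the hypotheses of the convergence theorem of [17] and has error $\Theta(d^{-\theta})$ (Theorem 4.1).
- **Box constraints do not restore finite convergence.** One problem on $[-1,1]^6$, which has dense LMEs and archimedean blocks, has error $\Omega(d^{-3})$ (Theorem 4.2).
- **The archimedean condition cannot be dropped**, even if every block is compact or the real KKT variety is finite (Examples 5.1 and 5.2).

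Thus the second and third questions have negative answers, and so does the first for unrestricted data. Our problems are specially constructed, and we make no claim about generic data.

Section 2 recalls the relaxations. Section 3 constructs the extensions and compares their bounds. Convergence rates are treated in Section 4 and nonarchimedean examples in Section 5. Section 6 concludes. Appendix A concerns dense relaxations of the same reformulations.

## 2. Preliminaries

### 2.1. Notation and the CS-SOS relaxation

For tuples $h,g$ in a given block of variables, $\operatorname{IQ}(h,g)_{2d}$ is the set of polynomials
$$\sigma_0+\sum_j\sigma_jg_j+\sum_j\tau_jh_j$$
in those variables, where the $\sigma_j$ are sums of squares (SOS) and every term has degree at most $2d$. The union over $d$ is $\operatorname{IQ}(h,g)$.

Block $i$ is *archimedean* if $\operatorname{IQ}(h^{(i)},g^{(i)})$ contains a polynomial $p$ such that $\{p\ge0\}$ is compact. Equivalently, it contains $R-\|x^{(i)}\|^2$ for some $R$; see [11]. Put
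$$\mathcal C_d(P):=\sum_{i=1}^s\operatorname{IQ}(h^{(i)},g^{(i)})_{2d},\qquad \rho_d(P):=\sup\{\gamma: f-\gamma\in\mathcal C_d(P)\},$$
with $\sup\emptyset=-\infty$. Define $\bar\rho_d(P)$ in the same way from the closure of $\mathcal C_d(P)$. The following comparison is standard.

**Lemma 2.1.** *If $R-\|x^{(i)}\|^2\in\operatorname{IQ}(h^{(i)},g^{(i)})_{2k}$ for all $i$, then $\bar\rho_d(P)\le\rho_{d+k-1}(P)$.*

*Proof.* We may take $R\ge1$. For $1\le j\le d$, the polynomial $R^j-\|x^{(i)}\|^{2j}$ is $R-\|x^{(i)}\|^2$ times an SOS of degree $2j-2$. Hence $R^d-\mu^2\in\mathcal C_{d+k-1}$ for every monomial $\mu$ in $x^{(i)}$ of degree at most $d$. Adding the squares $(\mu\pm\mu')^2$ gives $R^d\pm\mu\mu'\in\mathcal C_{d+k-1}$ for any two such monomials.

So, given $\varepsilon>0$, we have $\varepsilon+p\in\mathcal C_{d+k-1}$ for every $p\in\sum_i\mathbb R[x^{(i)}]_{2d}$ with small enough coefficients. If $f-\gamma$ is in the closure of $\mathcal C_d$, it follows that $f-\gamma+\varepsilon\in\mathcal C_{d+k-1}$. ∎

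### 2.2. CS-LMEs and the reformulation

A tuple of constraints is *nonsingular* if, at every complex point, the constraints that vanish there have linearly independent gradients. As in [17], we use the following condition.

**Assumption 1.** *Each tuple $c^{(i)}:=(g^{(i)},h^{(i)})$ is nonsingular.*

Let $G^{(i)}$ be the matrix with columns $\nabla c^{(i)}_j$, stacked on top of $\operatorname{diag}(c^{(i)})$. By [14, Section 5], Assumption 1 is equivalent to the existence of polynomial matrices with
$$[\,L^{(i)}\ \ D^{(i)}\,]\,G^{(i)}=I.\tag{2.1}$$

The *parent* of a block is an earlier block supplied by the RIP. For every variable that a block shares with its parent, an auxiliary variable is placed in both blocks. The vector $F^{(i)}$ is $\nabla f_i$ with each auxiliary variable inserted in the corresponding coordinate. It is added in the parent and subtracted in the child.

The CS-LME is $p^{(i)}:=L^{(i)}F^{(i)}$. Let $p^{(i)}_g$ denote its entries that belong to $g^{(i)}$, and let $\circ$ be the entrywise product. The *CS-LME reformulation* minimizes $f$ subject to $\phi^{(i)}=0$ and $\psi^{(i)}\ge0$ for all $i$, where
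$$\phi^{(i)}:=\Big(F^{(i)}-\sum_jp^{(i)}_j\nabla c^{(i)}_j,\ \ h^{(i)},\ \ p^{(i)}_g\circ g^{(i)}\Big),\qquad \psi^{(i)}:=\big(p^{(i)}_g,\ g^{(i)}\big).$$
Its CS-SOS bound is
$$\vartheta_d(P):=\sup\Big\{\gamma:\ f-\gamma\in\sum_i\operatorname{IQ}(\phi^{(i)},\psi^{(i)})_{2d}\Big\}.$$
Our results hold for every choice of the parents and of the matrices in (2.1).

**Theorem 2.2** ([17, Section 4.2]). *If Assumption 1 holds, every block is archimedean, and some minimizer is a KKT point, then $\vartheta_d(P)\to f_{\min}$.*

We use the CS-LMEs only through the next observation.

**Lemma 2.3.** *Let $\pi$ substitute polynomials or numbers for the variables of block $i$, including the auxiliary ones. Suppose that*
$$\pi F^{(i)}=\sum_j\lambda_j\,\pi(\nabla h^{(i)}_j)$$
*for real numbers $\lambda_j$ with $\lambda_j\,\pi(h_j^{(i)})=0$. Then $\pi$ sends every entry of $\phi^{(i)}$ and $\psi^{(i)}$ to zero, except possibly the entries of $h^{(i)}$ and $g^{(i)}$.*

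*Proof.* Extend $\lambda$ by zeros on the inequality constraints. Then $\pi(G^{(i)})\lambda=(\pi F^{(i)},0)$, so (2.1) gives $\pi p^{(i)}=\lambda$. ∎

## 3. Extensions on which CS-LMEs give no gain

### 3.1. Limitation of polynomials in the shared variables

In a sparse certificate, two adjacent blocks interact only through a polynomial in their shared and auxiliary variables. We first find a situation in which this polynomial cannot transmit the value $v$ of a block's objective.

For $v\in\mathbb R$ and $y\in\mathbb R^3$, let
$$A(v,y):=y_1v-y_2,\qquad H(v,y):=y_3-A(v,y)^3+y_1^2A(v,y).$$
For parameters $(v,r,a)$, write $\Delta:=3a^2-r^2$. When $r\Delta\ne0$, put
$$Y(v,r,a):=(r,\ rv-a,\ a^3-r^2a),\qquad N(v,r,a):=\Big(\frac vr-\frac{2a}{\Delta},\ -\frac1r,\ -\frac1{r\Delta}\Big).$$
At $y=Y(v,r,a)$, direct calculation gives
$$A=a,\qquad H=0,\qquad \partial_vH=-r\Delta,\qquad \nabla_yH=-r\Delta\,N.\tag{3.1}$$
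Thus $-N$ is the gradient, with respect to $y$, of a root $v$ of $H(v,y)=0$. Both $Y$ and $N$ are affine in $v$. Let
$$\Omega:=\{(v,r,a):\ \tfrac14<v<\tfrac34,\ \ |r|<\tfrac12,\ \ |a|<\tfrac12,\ \ r\Delta\neq0\}.$$

**Lemma 3.1.** *Let $q$ be a polynomial in six variables, and suppose that $Q:=q(Y,N)$ is bounded on $\Omega$. Then $Q$ is a polynomial in $(v,r,a)$, and $Q(v,0,0)$ does not depend on $v$.*

*Proof.* Write $Q$ as a fraction in lowest terms. Its denominator is a product of powers of the real linear forms $r$, $\sqrt3a-r$ and $\sqrt3a+r$. Suppose one of these forms occurs. Since $Q$ is bounded on $\Omega$, the numerator vanishes on a nonempty open subset of the corresponding plane. It is then divisible by that form, a contradiction. So $Q$ is a polynomial.

For $r\ne0$, the points $(v+1,r,r)$ and $(v-1,r,-r)$ have the same images
$$Y=(r,rv,0),\qquad N=\Big(\frac vr,-\frac1r,-\frac1{2r^3}\Big).$$
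Hence $Q(v+1,r,r)=Q(v-1,r,-r)$. Letting $r\to0$ shows that the polynomial $Q(v,0,0)$ has period $2$. It is therefore constant. ∎

Identifying subvarieties so that only constants survive along a line is a known device in algebraic geometry. Compare Kollár [7, Examples 10 and 11], who refers to Holmann. Here the identification has to be produced by the KKT map itself.

### 3.2. Two extensions of a sparse problem

Let $P$ have a feasible point $x^\circ$. Adding constants to the $f_i$ shifts all bounds equally, so we normalize each $f_i$ to vanish at $x^\circ$. The constants can be put back into the objective afterwards.

For each $i\in[s]$, take new variables $y^{(i)}\in\mathbb R^3$ and $t_i,\bar t_i,w_i,\bar w_i\in\mathbb R$. Write $r_i:=y^{(i)}_1$ and define
$$
\begin{aligned}
v_i&:=f_i+t_i^2+r_i^2,& H_i&:=H(v_i,y^{(i)}),& B_i&:=1-t_i^2-r_i^2-A(v_i,y^{(i)})^2,\\
\bar v_i&:=1-\bar t_i^{\,2}-r_i^2,& \bar H_i&:=H(\bar v_i,y^{(i)}),& \bar B_i&:=1-\bar t_i^{\,2}-r_i^2-A(\bar v_i,y^{(i)})^2.
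\end{aligned}
$$
The extensions $P'$ and $P''$ have $2s$ blocks. In both, block $i\le s$ keeps the constraints $g^{(i)}\ge0$ and $h^{(i)}=0$. The remaining data are as follows.

| Problem | Block | Variables | Objective | New constraints |
|---|---|---|---|---|
| $P'$ | $i$ | $x^{(i)},t_i,y^{(i)}$ | $f_i+t_i^2+r_i^2$ | $H_i=0,\ B_i\ge0$ |
| $P'$ | $s+i$ | $\bar t_i,y^{(i)}$ | $\bar t_i^{\,2}+r_i^2$ | $\bar H_i=0,\ \bar B_i\ge0$ |
| $P''$ | $i$ | $x^{(i)},t_i,w_i,y^{(i)}$ | $f_i+t_i^2+(r_i+w_iH_i)^2$ | none |
| $P''$ | $s+i$ | $\bar t_i,\bar w_i,y^{(i)}$ | $\bar t_i^{\,2}+(r_i+\bar w_i\bar H_i)^2$ | none |

Block $s+i$ meets only block $i$, which is therefore its parent. We denote the three auxiliary variables of this pair by $\nu_i\in\mathbb R^3$.

**Proposition 3.2.** *Let $P$ be feasible and satisfy Assumption 1.*

1. *Both extensions satisfy the RIP and Assumption 1, and have optimal value $f_{\min}$. If some minimizer of $P$ is a KKT point, the same holds for them.*
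2. *If all blocks of $P$ are archimedean, so are all blocks of $P'$. If they all define compact sets, so do the blocks of $P'$.*
3. *If the tuple of all constraints of $P$ is nonsingular, so is that of $P''$.*

*Proof.* The RIP is clear. Each new objective is $f$ plus squares. When all new variables are zero, these squares and their gradients vanish, and $H_i=\bar H_i=0$, $B_i=\bar B_i=1$. So the optimal value is unchanged, and KKT minimizers extend with zero new multipliers.

The constraints of $P''$ are those of $P$. This gives item 3 and Assumption 1 for $P''$.

For $P'$, the map
$$(x^{(i)},t_i,y^{(i)})\mapsto\big(x^{(i)},\,t_i,\,r_i,\,A(v_i,y^{(i)}),\,H_i\big)$$
is triangular and has a polynomial inverse. In the new coordinates, block $i$ has the old constraints on $x^{(i)}$, a unit ball constraint on the next three coordinates, and the vanishing of the last coordinate. These three groups involve disjoint variables, so nonsingularity and compactness are preserved.

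If $R-\|x^{(i)}\|^2\in\operatorname{IQ}(h^{(i)},g^{(i)})$, then the polynomial $R-\|x^{(i)}\|^2+B_i-H_i^2$ shows that the new block is archimedean. Block $s+i$ is treated in the same way, without $x^{(i)}$. ∎

### 3.3. Comparison of the bounds

**Theorem 3.3.** *Let $P$ be feasible and satisfy Assumption 1. Let $\kappa:=\max\{1,\deg f_1,\dots,\deg f_s\}$, and let $\tilde P$ be $P'$ or $P''$. For all $d\ge3\kappa+7$,*
$$\rho_d(P)\ \le\ \rho_d(\tilde P)\ \le\ \vartheta_d(\tilde P)\ \le\ \bar\rho_{\kappa d}(P).\tag{3.2}$$
*If the blocks of $P$ are archimedean and $k$ is as in Lemma 2.1, then $\vartheta_d(\tilde P)\le\rho_{\kappa d+k-1}(P)$. In particular, if every $f_i$ is affine and every $g^{(i)}$ contains a ball constraint $R_i-\|x^{(i)}\|^2$, then*
$$\vartheta_d(\tilde P)=\rho_d(\tilde P)=\rho_d(P)\qquad\text{for all } d\ge10.$$

*Proof.* The objective of $\tilde P$ is $f$ plus squares of polynomials, each of which lies in one block and has degree at most $3\kappa+7$. This gives the first inequality. The second is (1.1). The final two assertions follow from (3.2) and Lemma 2.1. It remains to prove the third inequality.

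Denote the block objectives of $\tilde P$ by $\tilde f_1,\dots,\tilde f_{2s}$. Consider a certificate for its CS-LME reformulation,
$$\sum_{j=1}^{2s}\tilde f_j-\gamma=\sum_{j=1}^{2s}S_j,\qquad S_j\in\operatorname{IQ}(\phi^{(j)},\psi^{(j)})_{2d}.$$
The variables $\bar t_i,\bar w_i$ occur only in block $s+i$. Hence $q_i:=\tilde f_{s+i}-S_{s+i}$ is a polynomial in $(y^{(i)},\nu_i)$ alone, and
$$\sum_{i=1}^s(\tilde f_i+q_i)-\gamma=\sum_{i=1}^sS_i.\tag{3.3}$$
Put $Q_i:=q_i(Y,N)$. Call a triple $(t,r,a)\in\mathbb R^3$ *admissible* if $t^2+r^2+a^2<1$ and $r\Delta\ne0$. In the gradient formulas below, $N$ occupies the $y^{(i)}$-coordinates and is padded with zeros.

*Step 1: the new blocks.* Fix an admissible triple and let $v=1-t^2-r^2$. In block $s+i$, substitute
$$\bar t_i=t,\qquad y^{(i)}=Y(v,r,a),\qquad \nu_i=N(v,r,a),\qquad \bar w_i=-\frac1{2r^2\Delta},$$
the last only for $P''$. Then $\bar v_i=v$ and $\bar B_i=1-t^2-r^2-a^2>0$. By (3.1),
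$$\bar H_i=0,\qquad\nabla\bar H_i=-r\Delta(\nabla\bar v_i+N).$$
Consequently
$$F^{(s+i)}=\begin{cases}-\nabla\bar v_i-N=\dfrac1{r\Delta}\nabla\bar H_i&\text{for }P',\\[8pt] -\nabla\bar v_i+2r\bar w_i\nabla\bar H_i-N=0&\text{for }P''.\end{cases}$$
By Lemma 2.3, this point satisfies all reformulated constraints of block $s+i$. So $S_{s+i}\ge0$ there. Since $\tilde f_{s+i}=1-v$ at this point, we obtain
$$v+Q_i(v,r,a)\le1\qquad\text{for } v=1-t^2-r^2.\tag{3.4}$$

*Step 2: the old blocks.* Fix an admissible triple, and now let $v$ be the polynomial $f_i(x^{(i)})+t^2+r^2$. In block $i$, keep $x^{(i)}$ as indeterminates, set all auxiliary variables other than $\nu_i$ to zero, and substitute
$$t_i=t,\qquad y^{(i)}=Y(v,r,a),\qquad \nu_i=N(v,r,a),\qquad w_i=\frac1{2r^2\Delta}.$$
By (3.1), the following identities hold in $\mathbb R[x^{(i)}]$:
$$v_i=\tilde f_i=v,\qquad H_i=0,\qquad B_i=1-t^2-r^2-a^2,\qquad\nabla H_i=-r\Delta(\nabla v_i+N).$$
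Here the gradients are taken before substituting. Therefore
$$F^{(i)}=\begin{cases}\nabla v_i+N=-\dfrac1{r\Delta}\nabla H_i&\text{for }P',\\[8pt] \nabla v_i+2rw_i\nabla H_i+N=0&\text{for }P''.\end{cases}$$
By Lemma 2.3, the only generators that survive the substitution are the original $g^{(i)},h^{(i)}$ and, for $P'$, the positive constant $B_i$. Each variable is replaced by a polynomial of degree at most $\kappa$, because $Y$ and $N$ are affine in $v$. Thus $S_i$ becomes an element of $\operatorname{IQ}(h^{(i)},g^{(i)})_{2\kappa d}$.

These substitutions agree on all variables shared by old blocks. We may therefore apply them to (3.3) simultaneously, with a separate admissible triple $(t^i,r^i,a^i)$ for each $i$. This gives
$$\sum_{i=1}^s\big(v^i+Q_i(v^i,r^i,a^i)\big)-\gamma\in\mathcal C_{\kappa d}(P),\qquad v^i:=f_i+(t^i)^2+(r^i)^2.\tag{3.5}$$

*Step 3: boundedness.* Let $(v,r,a)\in\Omega$. Both choices $t=\sqrt{1-v-r^2}$ and $t=\sqrt{v-r^2}$ give admissible triples. With the first choice, (3.4) shows that $v+Q_i\le1$ on $\Omega$ for every $i$.

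Use the second choice for every $i$ in (3.5), and evaluate at $x^\circ$. This gives $\sum_i(v+Q_i)\ge\gamma$ on $\Omega$. Hence
$$\gamma-(s-1)\le v+Q_i\le1\quad\text{on }\Omega.$$
By Lemma 3.1, each $Q_i$ is a polynomial, and $Q_i(v,0,0)$ is a constant $b_i$.

*Step 4: the limit.* Take the admissible triple $(0,r,0)$ everywhere and let $r\downarrow0$. Inequality (3.4) gives $b_i\le0$. The polynomial in (3.5) converges coefficientwise to $f+\sum_ib_i-\gamma$. Adding the nonnegative constant $-\sum_ib_i$ shows that $f-\gamma$ lies in the closure of $\mathcal C_{\kappa d}(P)$. So $\gamma\le\bar\rho_{\kappa d}(P)$. ∎

**Remark 3.4.** The loss comes from relaxing sparsely. Suppose that the blocks of $P$ are archimedean and some minimizer is a KKT point. Then $\rho_d(P)\to f_{\min}$ by [10], so $\rho_d(\tilde P)\to f_{\min}$. By Proposition A.1, the *dense* relaxation of the CS-LME reformulation of $\tilde P$ is exact at a finite order. If the constraints of $P$ are jointly nonsingular, the same is true of Nie's LME relaxation of $P''$.

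## 4. Convergence rates of the CS-LME relaxation

### 4.1. Arbitrarily small exponents

Theorem 3.3 transfers the convergence exponent of a CS-SOS hierarchy to a CS-LME hierarchy. We apply it to a problem whose exponent can be read off from approximation theory.

**Theorem 4.1.** *Let $\theta>0$ be rational and not an even integer. There is a problem with 13 variables and four blocks that satisfies all hypotheses of Theorem 2.2 and for which*
$$c_1d^{-\theta}\le f_{\min}-\vartheta_d\le c_2d^{-\theta}$$
*for all large $d$. The constants $c_1,c_2>0$ and the degrees of the data depend on $\theta$.*

*Proof.* Write $\theta/2=e/m$ with positive integers $e,m$. Let $P$ be the problem
$$\min\ x_1^e-x_3^e\quad\text{s.t.}\quad x_2-x_1^m=0,\quad x_1(1-x_1)\ge0,\quad x_2-x_3^m=0,\quad x_3(1-x_3)\ge0,$$
with blocks $(x_1,x_2)$ and $(x_2,x_3)$. Both blocks are nonsingular. They are archimedean, as the polynomials $x_j(1-x_j)-(x_2-x_j^m)^2$, $j=1,3$, show. Every feasible point has $x_1=x_3$, so $f_{\min}=0$. At $x_1=x_3=1/2$ the active gradients are independent, so this minimizer is a KKT point.

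Let $E_l$ be the error of best uniform approximation of $\tau^{e/m}$ on $[0,1]$ by polynomials of degree at most $l$. Substituting $\tau=\xi^2$ shows that $E_l$ is the degree $2l$ approximation error of $|\xi|^\theta$ on $[-1,1]$. Bernstein [1] proved that, for $\theta>0$ not an even integer, $l^\theta E_l$ has a finite positive limit. We claim that for $2d\ge\max\{e,m\}$,
$$2E_{2d}\le-\rho_d(P)\le2E_{\lfloor2d/m\rfloor}.\tag{4.1}$$

Let $f-\gamma=S_1+S_2$ be a CS-SOS certificate of order $d$. Then
$$q:=x_1^e-S_1=x_3^e+\gamma+S_2$$
depends only on $x_2$ and has degree at most $2d$. Evaluating at feasible points gives $0\le\tau^{e/m}-q(\tau)\le-\gamma$ on $[0,1]$. Hence $-\gamma\ge2E_{2d}$.

Conversely, let $l=\lfloor2d/m\rfloor$ and let $q$ attain $E_l$. The polynomial $x_1^e-q(x_1^m)+E_l$ has degree at most $2d$ and is nonnegative on $[0,1]$. By the Markov–Lukács theorem, it equals $\sigma_0+x_1(1-x_1)\sigma_1$ with SOS $\sigma_0,\sigma_1$ and both terms of degree at most $2d$. Also, $q(x_2)-q(x_1^m)$ is a multiple of $x_2-x_1^m$ of degree at most $2d$. So
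$$x_1^e-q(x_2)+E_l\in\operatorname{IQ}(h^{(1)},g^{(1)})_{2d}.$$
In the same way, $q(x_2)-x_3^e+E_l\in\operatorname{IQ}(h^{(2)},g^{(2)})_{2d}$. Adding the two proves (4.1).

The extension $P'$ has 13 variables and four blocks. It satisfies the hypotheses of Theorem 2.2 by Proposition 3.2. Theorem 3.3 gives $\rho_d(P)\le\vartheta_d(P')\le\rho_{ed+k-1}(P)$ for a fixed $k$ and all large $d$. The conclusion follows from (4.1). ∎

### 4.2. Box constraints

The constraints of $P'$ are not jointly nonsingular, and the blocks of $P''$ are not archimedean. We now give a polynomial lower bound for a problem that has both properties.

For $\xi=(t,u)$, define
$$\mu:=tu^3,\qquad \eta(\xi):=(t,tu),\qquad V(\xi):=\mu^2+\mu^3,\qquad W(\xi):=(2\mu+3\mu^2)\,(-2u^3,\ 3u^2).$$
Take two blocks $(\xi,y)$ and $(y,\xi')$, with $y\in\mathbb R^2$ and $\xi'=(t',u')$. Let
$$
\begin{aligned}
f_1&=V(\xi)+W(\xi)^\top(y-\eta(\xi))+1500\,\|y-\eta(\xi)\|^2,\\
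f_2&=-V(\xi')-W(\xi')^\top(y-\eta(\xi'))+1500\,\|y-\eta(\xi')\|^2,\\
g^{(1)}&=(1-t^2,\ 1-u^2,\ 1-y_1^2,\ 1-y_2^2),\\
g^{(2)}&=(1-t'^2,\ 1-u'^2,\ 4-y_1^2,\ 4-y_2^2).
\end{aligned}\tag{4.2}
$$
The objective has degree 12 and the feasible set is $[-1,1]^6$. The last two constraints are redundant and serve to make both blocks archimedean. The eight constraints are jointly nonsingular, so every minimizer is a KKT point. Hence Theorem 2.2 applies, and Nie's dense LME relaxation is exact at a finite order (see [14] or Proposition A.1).

**Theorem 4.2.** *Problem (4.2) has $f_{\min}=0$, and there is $c>0$ such that $\vartheta_d\le-c\,d^{-3}$ for all $d\ge6$.*

*Proof.* We first compute the minimum. The set $Z:=\eta([-1,1]^2)=\{|y_2|\le|y_1|\le1\}$ consists of two triangles meeting at $0$. On $Z\setminus\{0\}$, let
$$\omega(y):=y_2^6/y_1^4+y_2^9/y_1^6.$$
Then $\omega(\eta(\xi))=V(\xi)$ and $\nabla\omega(\eta(\xi))=W(\xi)$. Both $\omega$ and $\nabla\omega$ extend continuously by zero at the origin. The entries of the Hessian at $\eta(\xi)$ are
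$$\omega_{11}=20u^6+42tu^9,\qquad \omega_{12}=-24u^5-54tu^8,\qquad \omega_{22}=30u^4+72tu^7,$$
so its operator norm is at most $180$.

Fix $y$ and let $T(p):=\omega(p)+\nabla\omega(p)^\top(y-p)$. Away from the origin, $\nabla T(p)=\nabla^2\omega(p)(y-p)$. Given $p,p'\in Z$, put $\delta:=\|y-p\|+\|y-p'\|$. Join $p$ to $p'$ by a segment if they lie in the same triangle, and by two segments through $0$ otherwise. This path has length $\ell\le\sqrt2\|p-p'\|\le\sqrt2\delta$. Integrating along it gives
$$|T(p)-T(p')|\le180\,\ell(\delta+\ell)\le720\,\delta^2\le1440\big(\|y-p\|^2+\|y-p'\|^2\big).$$
With $p=\eta(\xi)$ and $p'=\eta(\xi')$, this shows that $f\ge0$ on the box. Since $f(0)=0$, we have $f_{\min}=0$.

Now let $f-\gamma=S_1+S_2$ be a CS-LME certificate of order $d$, and let $\nu\in\mathbb R^2$ be the auxiliary variables. The polynomial
$$q:=f_1-S_1=\gamma+S_2-f_2$$
depends only on $(y,\nu)$ and has degree at most $2d$.

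Consider the points with $\xi'=\xi\in[-1,1]^2$, $y=\eta(\xi)$ and $\nu=-W(\xi)$. The chain rule gives $\nabla V=(D\eta)^\top W$, so $F^{(1)}=F^{(2)}=0$ at these points. By Lemma 2.3, $S_1$ and $S_2$ are nonnegative there. Therefore
$$E(t,u):=V-q(\eta,-W)\qquad\text{satisfies}\qquad0\le E\le-\gamma\ \text{ on }[-1,1]^2.\tag{4.3}$$

Let $[t^ju^l]$ denote extraction of a coefficient, and define the linear functional
$$\Lambda:=2\,[t^3u^9]-3\,[t^2u^6].$$
Then $\Lambda(V)=-1$. We show that $\Lambda(q(\eta,-W))=0$.

Since $\eta=(\mu u^{-3},\mu u^{-2})$, a monomial $y^\alpha\nu^\beta$ becomes a scalar multiple of
$$\mu^{|\alpha|}(2\mu+3\mu^2)^{|\beta|}u^{e},\qquad e:=3\beta_1+2\beta_2-3\alpha_1-2\alpha_2.$$
The functional $\Lambda$ vanishes on it unless $e=0$ and $|\alpha|+|\beta|\le3$. These two conditions force $\alpha=\beta=0$ or $|\alpha|=|\beta|=1$. Indeed, $3\alpha_1+2\alpha_2$ is $0$ for $|\alpha|=0$, is $2$ or $3$ for $|\alpha|=1$, and is at least $4$ for $|\alpha|\ge2$. In the two remaining cases, $\Lambda(1)=0$ and $\Lambda(2\mu^2+3\mu^3)=0$. Hence $\Lambda(E)=-1$.

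Finally, write $E=\sum_jt^jE_j(u)$. Every monomial $t^ju^l$ in $V$, $\eta$ and $W$ has $l\le6j$, so $\deg E_j\le6j$ whatever $d$ is. The degree of $E$ in $t$ is at most $4d$.

Bernstein's inequality [3, Chapter 4] implies $|p^{(j)}(0)|\le C_jl^j\max_{[-1,1]}|p|$ for univariate $p$ of degree at most $l$. By (4.3), $E_2$ and $E_3$ are therefore bounded on $[-1,1]$ by $Cd^3|\gamma|$, with $C$ absolute. Their degrees are at most 18, so their coefficients are bounded by $C'd^3|\gamma|$, with $C'$ absolute. Thus $1=|\Lambda(E)|\le5C'd^3|\gamma|$, and $\gamma\le0$ by (4.3). ∎

**Remark 4.3.** On the image of $(\eta,-W)$, the polynomial form $\nu^\top dy$ has the primitive $-V$, but no primitive that is polynomial in $(y,\nu)$. This is an instance of the failure of the Poincaré lemma on singular varieties, a phenomenon studied by Reiffen [18].

## 5. Examples without the archimedean condition

**Example 5.1** (compact blocks). Let $P$ be the one-block problem
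$$\min\ -x_1^2-x_2^2\quad\text{s.t.}\quad x_1-\tfrac12\ge0,\quad x_2-\tfrac12\ge0,\quad1-x_1x_2\ge0.$$
The feasible set is compact and has interior points. At most two constraints vanish at any complex point, and the gradients of the vanishing ones are independent. So the constraints are nonsingular and the minimizers are KKT points.

Jacobi and Prestel [6] showed that these constraints are not archimedean, which means that $\rho_d(P)=-\infty$ for all $d$. A truncated quadratic module is closed when the feasible set has interior points [11], so $\bar\rho_d(P)=-\infty$ too.

By Proposition 3.2, $P'$ has two nonsingular blocks that define compact sets, and it has a KKT minimizer. By Theorem 3.3 and monotonicity in $d$,
$$\vartheta_d(P')=-\infty\quad\text{for all }d.$$

**Example 5.2** (a finite real KKT variety). This example uses a variant of Mostowski's pair of disjoint closed sets that no polynomial separates [12]. Identify $\mathbb R^2$ with $\mathbb C$, and let
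$$\Phi(\xi):=\mathrm i\,(\xi_1^2+\mathrm i\,\xi_2^2)^3,\qquad\Psi(\zeta):=(1+2\zeta_1^2+\zeta_2^2,\ 1+\zeta_1^2+2\zeta_2^2).$$
Consider the unconstrained minimization over $\mathbb R^6$ of
$$f=f_1+f_2:=\|y-\Phi(\xi)\|^2+\|y-\Psi(\zeta)\|^2,$$
with blocks $(\xi,y)$ and $(y,\zeta)$. *We claim that $f$ is coercive, that the CS-LME equations have exactly five real solutions, and that $\vartheta_d=0<\frac12=f_{\min}$ for all $d\ge6$.*

The image of $\Phi$ is $\mathcal A:=\{y_1\le0\}\cup\{y_2\le0\}$. The image of $\Psi$ is $(1,1)+\Gamma$, where $\Gamma$ is the cone generated by $(2,1)$ and $(1,2)$. The distance from $\Psi(\zeta)$ to $\mathcal A$ is at least $1+\|\zeta\|^2$, with equality at $\zeta=0$. So $f_{\min}=\frac12$. A bound on $f$ bounds $\zeta$, then $y$, and then $\xi$, so $f$ is coercive.

The real solutions of the CS-LME equations correspond bijectively to the real critical points of $f$, because the auxiliary vector is $\nu=-\nabla_yf_1$. A point is critical exactly when $y=(\Phi+\Psi)/2$ and the nonzero vector $\Psi-\Phi$ is orthogonal to the ranges of both Jacobians.

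If $\xi\ne0$, the range of $D\Phi$ contains a coordinate axis. If $\zeta\neq0$, the range of $D\Psi$ contains $(2,1)$ or $(1,2)$. So $\xi$ and $\zeta$ cannot both be nonzero. If $\xi=0$, then $\Psi-\Phi$ has positive entries, which again forces $\zeta=0$. Thus $\zeta=0$ and $\Psi=(1,1)$ at every critical point.

Since $D\Phi$ is invertible when $\xi_1\xi_2\ne0$, we must have $\Phi=(0,\xi_1^6)$ with $\xi_2=0$, or $\Phi=(\xi_2^6,0)$ with $\xi_1=0$. Orthogonality then leaves exactly the five points $\xi=0$, $(\pm1,0)$ and $(0,\pm1)$.

Now let $f-\gamma=S_1+S_2$ be a CS-LME certificate of any order, and put
$$q(y,\nu):=S_1-f_1=f_2-\gamma-S_2.$$
The points $(\xi,y,\nu)=(\xi,\Phi(\xi),0)$ satisfy the equations of the first block. The points $(y,\zeta,\nu)=(\Psi(\zeta),\zeta,0)$ satisfy those of the second. Hence $q(\cdot,0)\ge0$ on $\mathcal A$, and $q(\cdot,0)\le-\gamma$ on $(1,1)+\Gamma$.

Suppose $q(\cdot,0)$ is not constant. Its leading form is then nonnegative on $\mathcal A$ and nonpositive on $\Gamma$. If its degree is odd, it vanishes on the second quadrant, because $\mathcal A$ contains that quadrant and its negative. If its degree is even, it vanishes on $\Gamma$, because $-\Gamma\subset\mathcal A$. Both are impossible for a nonzero form.

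So $q(\cdot,0)$ is constant, and $\gamma\le0$. Since $f_1$ and $f_2$ are SOS of degree at most 12, we get $\vartheta_d=0$ for $d\ge6$. This proves the claim.

The dense hierarchy converges finitely whenever the equality constraints define a finite real variety [13]. The CS-LME reformulation above shows that this fails for the CS-SOS hierarchy, even under the RIP. In the tightness theorem of [16], finiteness of each block's variety therefore cannot be replaced by finiteness of the whole variety.

## 6. Conclusions and discussions

Under the hypotheses of [17], the inequality $\vartheta_d\ge\rho_d$ can be an equality at all large orders, and no positive convergence exponent is valid for all problems. This contrasts with the dense relaxation of the same reformulation, which converges finitely under those hypotheses. In each of our constructions, the obstruction is that a polynomial in the shared and auxiliary variables cannot pass the needed objective value from one block to the next.

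For problems that are both jointly nonsingular and archimedean, we have proved only the lower bound $\Omega(d^{-3})$. We do not know whether it is the exact rate for (4.2), or whether other problems in this class converge more slowly. It would also be of interest to determine whether the extensions in Theorem 3.3 can be built with fewer than three shared variables per new block.

## Appendix A. Dense relaxations of the reformulations

The following statement is used only for comparison. Its proof adapts the arguments of Nie [13, 14].

**Proposition A.1.** *Suppose that Assumption 1 holds, some minimizer of $P$ is a KKT point, and $\rho_d(P)\to f_{\min}$. Then the dense SOS bound of the CS-LME reformulation equals $f_{\min}$ at all large orders. If the constraints are jointly nonsingular, the same holds for Nie's LME reformulation.*

*Proof.* Nie's reformulation is the one-block case of Section 2.2, and the argument below covers both. Let $\phi,\psi$ collect the equality and inequality constraints of the reformulation. The bound is at most $f_{\min}$, because a KKT minimizer lifts to a feasible point.

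On the real variety $\{\phi=0\}$, summing the stationarity equations gives $\nabla f=\sum_j\lambda_j\nabla c_j$ with $\lambda_jc_j=0$, where the $c_j$ are the constraints of $P$. Partition this variety into finitely many connected smooth manifolds on which every $c_j$ has constant sign [2, Section 2.9]. On each of them, $c_j\equiv0$ or $\lambda_j\equiv0$ for every $j$, so $f$ is constant. Thus $f$ takes finitely many distinct values $\tau_1,\dots,\tau_l$ on the variety.

By the real Nullstellensatz [2, Section 4.1], there is $e\ge1$ such that $\chi(\tau):=\prod_j(\tau-\tau_j)^{2e}$ makes $-\chi(f)$ an SOS modulo the ideal of $\phi$. Choose $\delta>0$ so that no $\tau_j$ lies in $[f_{\min}-\delta,f_{\min})$. Since $\rho_d(P)\to f_{\min}$, we have $f-f_{\min}+\delta\in\operatorname{IQ}(\phi,\psi)$.

Let $0<\varepsilon<\delta$. Near each $\tau_j\ge f_{\min}$, the function $\tau-f_{\min}+\varepsilon$ has a real analytic square root. Near each other $\tau_j$, so does $(\tau-f_{\min}+\varepsilon)/(\tau-f_{\min}+\delta)$. Hermite interpolation gives real polynomials $\alpha,\beta$ of degree less than $\deg\chi$, and a polynomial $b$, with
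$$\tau-f_{\min}+\varepsilon=\alpha^2+(\tau-f_{\min}+\delta)\beta^2+b\chi.$$
Write $b=\big(\frac{b+1}2\big)^2-\big(\frac{b-1}2\big)^2$ and substitute $\tau=f$. This shows that $f-f_{\min}+\varepsilon\in\operatorname{IQ}(\phi,\psi)_{2d}$ for an order $d$ independent of $\varepsilon$. ∎
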